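# Nearly Tight Communication Bounds in Polylogarithmic Dimension for Distributed Smooth Optimization Under the Restricted Secant Inequality Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the communication needed to minimize a sum of smooth, possibly non-convex, local cost functions when the sum satisfies the restricted secant inequality and has a convex optimal set. The agents know their own costs completely, have unlimited computing power, and may use any randomized protocol. Let $\kappa$ be the condition number and $D$ the diameter of the network. We first show that, for every fixed $\delta>0$ and all large $\kappa$, reaching constant accuracy takes at least $D\kappa^{1-\delta}$ rounds, already in dimension $O_\delta(\log^2\kappa)$. This holds on every connected graph, provided that the number of agents and the message length are polynomial in $\kappa$. Gradient descent takes $O(D\kappa)$ rounds, so the exponent of $\kappa$ is optimal. If the local gradients must be constant on the optimal set, we prove the weaker bound $D2^{\Omega(\sqrt{\log\kappa})}$. We then show that, in the same dimension, $D\,\mathrm{polylog}(\kappa)$ rounds suffice if the minimizer is unique, or if the global cost is convex or twice continuously differentiable.

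## I. Introduction

The amount of communication needed for distributed optimization has been studied since the work of Tsitsiklis and Luo [1]. It matters in machine learning and networked control, where messages often cost more than local computation.

Linear convergence of distributed algorithms is usually proved for convex costs with a unique minimizer; see, e.g., [2]. In [3], Yi, Zhang, Yang, Johansson, and Chai removed both requirements. They proved that the primal-dual gradient algorithm converges linearly when the global cost satisfies the restricted secant inequality (RSI), the optimal set is convex, and the local gradients are constant on it. In [4], linear convergence was extended to the Polyak–Łojasiewicz (PŁ) condition, without the last two assumptions. The number of rounds in these results is polynomial in the condition number $\kappa$. For convex costs in low dimension, such a dependence is avoidable, because cutting-plane protocols depend only logarithmically on the accuracy [1]. It is thus natural to ask whether the RSI is as good as strong convexity for communication, or only for gradient methods.

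Existing lower bounds fall into two classes. Those in the first class restrict the algorithm to oracle queries or to spans of gradients. For example, [5], [6] treat strongly convex costs, [7], [8] treat the PŁ condition, and [9] treats the RSI with an upper error bound in place of smoothness. Their hard instances have dimension at least comparable to the number of gradient steps. Bounds in the second class hold for all protocols. For convex problems they are polynomial in the dimension and in the logarithm of the accuracy [1], [10], [11]. Exponential bounds are known for unstructured non-convex minimization [10] and for local search and potential games [12], [13], but those constructions do not provide the RSI or a convex optimal set.

In this paper, we prove a lower bound of the second class with the optimal exponent of $\kappa$. For networks and messages of size polynomial in $\kappa$, every protocol needs $D\kappa^{1-\delta}$ rounds to reach constant accuracy, in dimension $O_\delta(\log^2\kappa)$. Under the additional gradient assumption of [3], we obtain a smaller bound that still exceeds every power of $\log\kappa$. We also show that $D\,\mathrm{polylog}(\kappa)$ rounds suffice in this dimension if either convexity or uniqueness is restored. Hence each of the two relaxations in [3] is cheap on its own, whereas their combination is not.

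The paper is organized as follows. Section II recalls definitions, and Section III formulates the problem. Sections IV and V state the lower and upper bounds. Section VI concludes. All proofs are in the Appendix.

**Notations:** $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, $e_k$ is the $k$-th coordinate vector, and $t_+=\max\{t,0\}$. For a closed convex set $X$, $\mathcal P_X$ is the projection onto $X$ and $d_X(x)=\|x-\mathcal P_X(x)\|$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences.

## II. Preliminaries

### A. Graphs and Protocols

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ agents and diameter $D$.

**Definition 1.** An $(R,b)$-*protocol* has $R$ synchronous rounds. In each round, every agent sends a $b$-bit message to each neighbor. Its messages and its final output are arbitrary measurable functions of the graph, its own input, the messages it has received, and shared randomness.

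### B. Restricted Secant Inequality

**Definition 2** ([14])**.** A differentiable function $f$ with a nonempty convex set of minimizers $X^*$ satisfies the RSI with constant $\nu>0$ if
$$\nabla f(x)^\top(x-\mathcal P_{X^*}(x))\ge\nu\, d_{X^*}(x)^2\quad\text{for all }x.\tag{1}$$

Integrating (1) along the segment from $\mathcal P_{X^*}(x)$ to $x$ gives
$$f(x)-\min f\ge\tfrac\nu2 d_{X^*}(x)^2.\tag{2}$$

## III. Problem Formulation and Assumptions

The input of agent $i$ is a function $f_i:\mathbb R^p\to\mathbb R$. The agents want to minimize $f=\sum_{i=1}^nf_i$. The constants $L$ and $\nu$ below are known to all of them, and $\kappa=L/\nu$.

**Assumption 1.** The optimal set $X^*$ is nonempty and convex, and $d_{X^*}(0)\le1$.

**Assumption 2.** Each $f_i$ is $L_i$-smooth, with $\sum_iL_i\le L$.

**Assumption 3.** The function $f$ satisfies the RSI with constant $\nu$.

**Assumption 4.** Each $\nabla f_i$ is constant on $X^*$.

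A protocol has *accuracy* $\varepsilon$ under a set of assumptions if, on every instance satisfying them, each agent's output $\hat x$ obeys $d_{X^*}(\hat x)\le\varepsilon$ with probability at least $2/3$.

**Remark 1.** Apart from the normalization $d_{X^*}(0)\le1$, these are the assumptions of [3]. Assumption 4 is not needed for linear convergence; see [4] or Theorem 3. We impose it only in Theorem 2.

## IV. Lower Bounds for Arbitrary Protocols

We reduce from a two-party problem in which a path is hidden among decoy edges.

Fix integers $T\ge16$ and $N\ge2$, a finite set $\mathcal D$, and $J=100|\mathcal D|$. The elements of $\Sigma=[N]\times[N^2]$ are called *labels*, and those of $\{0,\dots,J-1\}^{\mathcal D}$ are called *masks*. Let $\omega_1=(1,1)$. Let the labels $\omega_2,\dots,\omega_T$ and the mask $\mu$ be independent and uniform. Let $\varsigma\in\{-1,0,1\}^{\mathcal D}$ be any fixed function of the labels.

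There are $T$ lists of $N$ rows. Row $i$ of list $t$ contains a *tail* $(i,i')\in\Sigma$, a *head* in $\Sigma$ if $t<T$, and a mask if $t\ge T-1$. In list $t$, the row numbered by the first component of $\omega_t$ is *planted*:

- its tail is $\omega_t$, and its head is $\omega_{t+1}$ if $t<T$;
- its mask is $\mu$ if $t=T-1$, and $\mu-\varsigma \bmod J$ if $t=T$.

The contents of all other rows are independent and uniform. Alice holds the odd lists and Bob holds the even lists.

**Lemma 1.** Suppose that Alice and Bob run a deterministic protocol with $R\le T-2$ alternating $b$-bit messages, starting with Alice. The transcript can be coupled with a string independent of $(\omega_{R+2},\dots,\omega_T)$ so that the two differ with probability at most
$$R\left(\frac1N+\sqrt{\frac{2((R+1)b+\ln N)}{N}}\right).\tag{3}$$

*Proof:* See Appendix B. ∎

Encoding the lists as cost functions gives the main result.

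**Theorem 1.** For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $\kappa\ge C_\delta$, $p\ge C_\delta\ln^2\kappa$, and $n,b\le\kappa^{1/\delta}$. On every connected graph with $n$ agents, every $(R,b)$-protocol with accuracy $1/10$ under Assumptions 1–3 satisfies
$$R\ge D\kappa^{1-\delta}.$$
In particular, two agents must exchange at least $\kappa^{1-\delta}$ bits.

*Proof:* See Appendices C–F. ∎

**Remark 2.** The hard function forces the agents to discover $T\approx B^m$ hidden vectors one after another. It stores them in only $mB$ blocks of coordinates, which are reused like the digits of a base-$B$ counter. This is compatible with (1) because $\mathcal P_{X^*}(x)$ moves to a new face of a polytope whenever the counter advances.

The polytope encodes all the hidden vectors, so neither agent may be allowed to recognize it. We describe it by inequalities that each depend on a single secret bit, and we split the penalties for these inequalities between the agents using the masks.

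Lemma 1 is a variant of pointer chasing [15]; pointers were combined with set intersection in [16]. Sequentially revealed directions are standard in oracle lower bounds [17], and paths were embedded in potential functions in [12], [13].

The instances in Theorem 1 need not satisfy Assumption 4. With that assumption we have the following result.

**Theorem 2.** There is an absolute constant $c_0>0$ such that, under the conditions on $\kappa,p,n,b$ in Theorem 1, with $C_\delta$ large enough, every $(R,b)$-protocol with accuracy $1/10$ under Assumptions 1–4 satisfies
$$R\ge D\,2^{c_0\sqrt{\ln\kappa}}.$$

*Proof:* See Appendix G. ∎

## V. Distributed Algorithms

In this section, $\varepsilon\in(0,1/2]$ and $\kappa\ge1$. All protocols are deterministic and have $b=O(p\ln(np\kappa/\varepsilon))$.

**Theorem 3.** Under Assumptions 1–3, gradient descent with stepsize $1/L$ and rounded gradients reaches accuracy $\varepsilon$ in $O(D\kappa\ln(1/\varepsilon))$ rounds.

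**Theorem 4.** Under Assumptions 1–3, accuracy $\varepsilon$ can be reached in

1. $O(Dp^2\ln(\kappa/\varepsilon))$ rounds if $X^*$ is a singleton or $f$ is convex;
2. $O(Dp^3\ln(\kappa/\varepsilon))$ rounds if $X^*$ is affine, which holds whenever $f$ is twice continuously differentiable.

*Proof:* See Appendix H. ∎

**Remark 3.** The rate in Theorem 3 is essentially known; see [18]. Part 1 of Theorem 4 also follows from cutting-plane ideas [1], [19]. We include both to compare all bounds in one model. Our proof of Theorem 4 eliminates candidates using centerpoints, in the spirit of the fixed-point algorithms in [20], [21]. It is not computationally efficient. The affineness of $X^*$ in part 2 is related to the manifold structure established in [22].

**Remark 4.** Take two agents, accuracy $1/10$, and $p=\lceil C_\delta\ln^2\kappa\rceil$. Under Assumptions 1–3, the number of bits needed lies between $\kappa^{1-\delta}$ and $O_\delta(\kappa\ln^3\kappa)$. It drops to $\mathrm{polylog}(\kappa)$ under any one of the conditions in Theorem 4.

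## VI. Conclusions

Under the RSI with a convex optimal set, gradient descent has the optimal exponent of $\kappa$ among all protocols. This holds at constant accuracy, in polylogarithmic dimension, and for networks and messages of polynomial size. Open questions include the optimal bound under Assumption 4, the complexity in fixed dimension, and a matching dependence on $\ln(1/\varepsilon)$.

## Appendix

### A. Useful Lemmas

**Lemma 2.** The following facts are standard.

1. For a nonempty closed convex $X$, the function $d_X^2$ is 2-smooth with gradient $2(x-\mathcal P_X(x))$. Moreover, $(x-\mathcal P_X(x))^\top(x-x')\ge d_X(x)^2$ for all $x'\in X$.
2. A nonnegative $L$-smooth function $g$ satisfies $\|\nabla g\|^2\le2Lg$.
3. A finite sum of $L$-smooth functions, at most $k$ of which have nonzero gradient at any point, is $2kL$-smooth.
4. For $k\ge2$ and some $q=O(\ln k)$, there are $k$ vectors in $\{\pm q^{-1/2}\}^q$ with pairwise inner products at most $1/4$.

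**Lemma 3.** Consider finitely many lists, each with $N$ independent uniform rows. Let an event, which may also depend on further independent randomness, have probability $\varpi>0$. In each list, independently choose a uniform row number and a uniform content. Let $\varpi'$ be the probability of the event given that the chosen rows have the chosen contents. Then
$$\mathbb E|\varpi'-\varpi|\le\varpi\sqrt{2\ln(1/\varpi)/N}.$$

*Proof:* The law of the lists given the event has relative entropy at most $\ln(1/\varpi)$ with respect to the uniform law. The $N$ cyclic shifts of any choice of row numbers partition the rows. By superadditivity of relative entropy with respect to a product measure, the marginal on the chosen rows has average relative entropy at most $\ln(1/\varpi)/N$. The density of this marginal is $\varpi'/\varpi$. Pinsker's and Jensen's inequalities give the claim. ∎

### B. Proof of Lemma 1

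Write $\omega=(\omega_1,\dots,\omega_T,\mu)$, and consider the sender of message $r$. Let $\mathbb P_\omega$ be the law of the sender's lists given $\omega$. Let $\mathbb P_r$ be their law given only $\omega_{\le r+1}=(\omega_1,\dots,\omega_{r+1})$.

Given $\omega_{\le r+1}$, the planted rows in the sender's lists $r+2,r+4,\dots$ have independent uniform numbers and contents. Indeed, they involve disjoint sets of labels, and the sender holds only one of the two planted masks. Thus these lists are uniform under $\mathbb P_r$, and Lemma 3 applies with $\varpi=\mathbb P_r(\cdot)$ and $\varpi'=\mathbb P_\omega(\cdot)$.

For a transcript prefix $h$ of $r-1$ messages, let $\mathcal R_h$ be the set of the sender's inputs consistent with $h$. The two inputs are independent given $\omega$. Hence, given $\omega$ and $h$, the next message equals $v$ with probability $\mathbb P_\omega(\mathcal R_{hv})/\mathbb P_\omega(\mathcal R_h)$.

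Define an *ideal* transcript by using the probabilities $q_v=\mathbb P_r(\mathcal R_{hv})/\mathbb P_r(\mathcal R_h)$ instead, with a fixed message if the denominator vanishes. Its first $r$ messages depend on $\omega$ only through $\omega_{\le r+1}$. Given $\omega$, couple the real and ideal transcripts optimally, one message at a time. The probability that they agree on $h$ is at most the probability of $h$ under either of them.

Call $h$ *rare* if $\mathbb P_r(\mathcal R_h)<2^{-Rb}/N$. Given $\omega_{\le r+1}$, the real probability of $h$ is at most $\mathbb P_r(\mathcal R_h)$. Rare prefixes therefore have total probability at most $1/N$.

For any other prefix, the total variation distance between the two laws of the next message is at most
$$\sum_v\frac{|\mathbb P_\omega(\mathcal R_{hv})-\mathbb P_r(\mathcal R_{hv})|}{\mathbb P_r(\mathcal R_h)}.$$
By Lemma 3 and Jensen's inequality, its expectation given $\omega_{\le r+1}$ is at most
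$$\sum_vq_v\sqrt{\frac2N\ln\frac1{q_v\mathbb P_r(\mathcal R_h)}}\le\sqrt{\frac{2((R+1)b+\ln N)}N}.$$
Weight these prefixes by their ideal probabilities, which depend only on $\omega_{\le r+1}$. This bounds the probability of a first disagreement at message $r$. Summing over $r$ gives (3). ∎

### C. Construction of the Cost Functions

Call the lists *regular* if the following hold:

- for $2\le t\le T$, the label $\omega_t$ is the only one that is both a head of list $t-1$ and a tail of list $t$;
- the heads of list $T-1$ are distinct;
- all entries of $\mu-\varsigma$ lie in $\{0,\dots,J-1\}$.

By a union bound, the lists are regular with probability at least $0.99-T/N$. The functions below are defined for all lists, and their properties are proved for regular lists.

**Constants.** Set
$$a=\tfrac1{50},\quad\gamma=\tfrac{a^2}4,\quad M=\tfrac3\gamma,\quad\sigma=\tfrac\gamma{20M},\quad\sigma_1=\tfrac\sigma{8M}.$$
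Fix $C^\infty$ nonincreasing functions $S,\beta,\Phi,\chi:[0,\infty)\to[0,1]$ such that:

- $S=1$ on $[0,\sigma]$, and $S=0$ on $[a,\infty)$;
- $\beta$ is constant on $[0,\sigma/2]$, $\beta'<0$ on $[\sigma,a]$, and $\beta=0$ on $[2a,\infty)$;
- $\Phi$ is constant on $[0,\sigma/2]$, $\Phi'<0$ on $[\sigma,3]$, and $\Phi=0$ on $[4,\infty)$;
- $\chi=1$ on $[0,1/6]$, and $\chi=0$ on $[1/3,\infty)$.

The parameters are integers $B\ge2$ and $m\ge4$, and a number $\Lambda\ge1$. Put $\lambda=c_*/\Lambda^2$ and $\theta=\sqrt{\lambda/B}$, where $c_*$ is a sufficiently small absolute constant. The symbol $P$ denotes a quantity of the form $Cp^C$, which may change between occurrences.

**Words and keys.** A *word* is a sequence $s\in[B]^\ell$ of length $|s|=\ell\le m$. Number the $T=B+\dots+B^m$ nonempty words in post-order, and write $\omega_s$ for the label with the number of $s$. Explicitly:

- the first word is $1\cdots1$, of length $m$;
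- a word $s$ with $|s|<m$ immediately follows $sB$;
- a word $s'k1\cdots1$ of length $m$, with $k>1$, immediately follows $s'(k-1)$.

By Lemma 2, assign to each nonempty string $v$ of at most $B$ labels a *codeword* $u(v)\in\{\pm q^{-1/2}\}^q$, with pairwise inner products at most $1/4$ and $q=O(B\ln N)$. The *key* of the word $sk$ is $u_{sk}=u(\omega_{s1}\cdots\omega_{sk})$.

For $t\ge2$, a party's *candidates* for $\omega_t$ are the heads of list $t-1$ or the tails of list $t$, according to which list it holds. Its only candidate for $\omega_1$ is $\omega_1$. The party *marks* $v\in\Sigma^k$ for the word $sk$ if $v_j$ is one of its candidates for $\omega_{sj}$, for all $j\le k$. Only the string of the key is marked by both parties.

**Coordinates.** Write
$$x=(w_1,\theta w_2,\dots,\theta^{m-1}w_m),\qquad w_\ell=(y_\ell,z_\ell),\qquad y_\ell=(y_{\ell,1},\dots,y_{\ell,B}).$$
We call $w_\ell$ *level* $\ell$. It consists of *blocks* $y_{\ell,j}\in\mathbb R^q$ and a vector $z_\ell\in\mathbb R^B$, so $p=mB(q+1)$. The block of the word $sk$ is $y_{|s|+1,k}$.

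Let $Q_0$ be the set of $(y,z)$ with $\|y_j\|_\infty\le(1+\sigma)/\sqrt q$ for all $j$, $z\ge0$, and $\sum_jz_j=\sigma_1$. Let $Q$ be the set of $x$ with all levels in $Q_0$. Define
$$x^\ell=(w_\ell,\theta w_{\ell+1},\dots),\qquad W_\ell=\sum_{i\ge\ell}\theta^{2(i-\ell)}d_{Q_0}(w_i)^2,\qquad W=W_1=d_Q^2.$$
Since $\|w\|^2\le3B$ on $Q_0$, every $\bar x\in Q$ satisfies
$$\|\bar x^\ell\|\le2\sqrt B,\qquad\|x^\ell-\bar x^\ell\|\le\sqrt{W_\ell(x)}+4\sqrt B.\tag{4}$$

**Switches.** For the blocks $y$ of one level, let $S_j=\sum_{v\in\Sigma^j}S(\|y_j-u(v)\|)\in[0,1]$. If the term of $v$ is nonzero, we say that $y_j$ *spells* $v$. Define
$$\pi_k=\chi\Big(\sum_{j<k}(1-S_j)+\sum_{j\ge k}S_j\Big)\quad(k\in[B]),\qquad\pi_*=\chi(1-S_B).$$
Any two of these $B+1$ arguments of $\chi$ sum to at least one, so the functions have disjoint supports.

Let $A_s=\prod_{i\le|s|}\pi_{s_i}(y_i)$. Let $\Pi_s=A_s\pi_*(y_{|s|+1})$ if $|s|<m$, and $\Pi_s=A_s$ otherwise. The functions $\Pi_s$ also have disjoint supports. None of the switches depends on the lists.

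**Wells.** Let $\mathbb C_0\subset\mathbb R^q$ be the ball of radius $0.9$ about the origin. For a codeword $u$, let $\mathbb C_u=\mathrm{conv}(\mathbb C_0\cup\{1.1u\})$. Put $\psi_0=1-\exp(-d_{\mathbb C_0}^2)$, $\psi_u=1-\exp(-d_{\mathbb C_u}^2)$, and
$$b_u(y)=\psi_u(y)-\psi_0(y)-\lambda_1\beta(\|y-u\|).$$
Outside the cone $\mathbb K_u=\{y:y^\top u>\frac9{11}\|y\|\}$, the projections onto $\mathbb C_u$ and $\mathbb C_0$ coincide, and $b_u$ and $\nabla b_u$ vanish. The closures of different cones meet only at the origin, because $\cos(2\arccos\frac9{11})=\frac{41}{121}>\frac14$.

Let $n_{sj}(v)\in\{0,1,2\}$ be the number of parties that mark $v$ for $sj$. Let $v^-$ be $v$ without its last label. For $|s|<m$, define
$$U_{sj}=\psi_0+\tfrac12\sum_{v\in\Sigma^j}n_{sj}(v)\,b_{u(v)},$$
$$I_j(y)=\sum_{v\in\Sigma^{j+1}}S(\|y_{j+1}-u(v)\|)\,\Phi(\|y_j-u(v^-)\|),$$
$$V_s(y)=\sum_{j\le B}U_{sj}(y_j)-\lambda_2\sum_{j<B}I_j(y).$$
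The small absolute constants $\lambda_1,\lambda_2$ are chosen in Lemma 4.

Set $G_s=0$ for $|s|=m$. For $|s|=\ell-1<m$, set
$$G_s(x^\ell)=V_s(y_\ell)+\theta^2\sum_{k\in[B]}\pi_k(y_\ell)G_{sk}(x^{\ell+1}).\tag{5}$$
Then $G:=G_\emptyset=\sum_{|s|<m}\theta^{2|s|}A_sV_s(y_{|s|+1})$. We have $|V_s|\le CB$ and $\|\nabla V_s\|,\|\nabla\pi_k\|\le C\sqrt B$. Induction in (5) therefore gives
$$|G_s|\le CB,\qquad\|\nabla G_s\|\le C\sqrt B.\tag{6}$$

**Gates.** Let $s$ be a nonempty word with number $t$ and last letter $k$. On the support of $\Pi_s$, the block $y_{|s|,k-1}$ spells a string $v$; take $v$ empty if $k=1$. If $t>1$, the block of word number $t-1$ also spells a string. Let $\hat\omega$ be the head of the row of list $t-1$ whose tail is the last label of that string. For $t=1$, let $\hat\omega=\omega_1$. Define
$$H_s=\Pi_s\,\Phi(\|y_{|s|,k}-u(v\hat\omega)\|),$$
with $H_s=0$ where no such row exists. The spelled strings are locally constant near the support of $\Pi_s$, so $H_s$ is smooth. Let $H=\sum_{s\ne\emptyset}H_s$.

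**The optimal set and the final term.** Define the *gap* of a word, and scaling factors, by
$$g_s(x)=\sum_{i\le|s|}(1-z_{i,s_i}/\sigma_1),\qquad\varrho_j(z)=1-z_j+Mz_{j+1},$$
with $z_{B+1}=0$. On $Q$ we have $|\varrho_j-1|\le\sigma/4$, $g_s\ge0$, and
$$g_s+g_{s'}\ge1\quad\text{for distinct words of equal length.}\tag{7}$$
Let $\Theta_s(z)=\big((\varrho_j(z)u_{sj})_{j\in[B]},z\big)$.

Appendices F and G each supply a nonempty compact convex set $K\subseteq Q$ and a function $E$ with the four properties below. Throughout, $\bar x=\mathcal P_K(x)$, $r=x-\bar x$, and $\partial$ denotes the derivative at $x$ in the direction $r$.

- **(K1)** If $x'\in K$ and $g_s(x')=0$, with $|s|=\ell-1<m$, then level $\ell$ of $x'$ equals $\Theta_s(z'_\ell)$.
- **(K2)** For such an $x'$ and any $k\in[B]$, some point of $K$ agrees with $x'$ on the levels before $\ell$, has level $\ell$ equal to $\Theta_s(\sigma_1e_k)$, and differs from $x'$ by at most $\Lambda\sqrt B\,g_{sk}(x')$ on each later level $w_i$.
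- **(E1)** $E$ is a sum of two $JP$-smooth functions, each determined by one party's lists, and $|\partial E|\le JP$.
- **(E2)** $E=0$ wherever $\pi_*(y_1)=0$, and $E=E_*$ wherever $\|y_{1,B}-u_B\|<\sigma$. Here $E_*$ is a function with $\nabla E_*=0$ on $K$ and $\partial E_*\ge\|r\|^2/(P\Lambda^2)-PW$ everywhere.

The global cost is
$$f=W+G-\eta H+\tau E,\qquad\eta=\theta^{2m}/P,\quad\tau=1/(JP),\tag{8}$$
where these last two quantities $P$ are sufficiently large.

Each party takes half of the terms of $W+G$ that do not involve marks, the terms of $G$ coming from its own marks, the gates that use its lists, and its part of $E$. Alice also takes the first gate. Thus $f=f_{\rm A}+f_{\rm B}$, and each summand is determined by one party's lists.

### D. Verification of the Restricted Secant Inequality

Relative to a word $s$ with $|s|<m$, call a block $y_j$

- *closed* if $\|y_j-u_{sj}\|<\sigma$;
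- *open* if $\|y_j-u(v)\|>a$ for all $v\in\Sigma^j$;
- *unsettled* otherwise.

The function $S_j$ is locally one at a closed block and locally zero at an open block. Let $n_1$ be the number of unsettled blocks. Let $n_2$ be the number of $j$ such that $y_j$ is open, $\|y_j\|\le2$, and $y_{j+1}$ is closed.

**Lemma 4.** If $\bar y_j=\varrho_ju_{sj}$ with $|\varrho_j-1|\le\sigma/4$ for all $j$, then $\nabla V_s(y)^\top(y-\bar y)\ge c(n_1+n_2)$.

*Proof:* First consider one block. Drop its index and let $u$ be its key. For $\varphi\in\{\beta,\Phi\}$, constancy on $[0,\sigma/2]$ gives
$$-\nabla_y\varphi(\|y-u\|)^\top(y-\bar y)\ge\tfrac\sigma4|\varphi'(\|y-u\|)|.\tag{9}$$
We claim that $\nabla U(y)^\top(y-\bar y)$ is nonnegative, and at least $c$ if $y$ is unsettled.

On $\mathbb K_u$ we have $U=\psi_u-\lambda_1\beta(\|\cdot-u\|)$. The claim follows from $\bar y\in\mathbb C_u$, Lemma 2, and (9).

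Outside $\mathbb K_u$, the projections onto $\mathbb C_0$ and $\mathbb C_u$ coincide. Hence, with $d=d_{\mathbb C_0}(y)$,
$$\nabla\psi_0(y)^\top(y-\bar y)\ge2d^2e^{-d^2}.\tag{10}$$
This proves the claim if $y$ lies in no cone.

Now let $y\in\mathbb K_{u'}$ with $u'\ne u$. There, $U$ equals either $\psi_0$ or $\frac12(\psi_0+\psi_{u'}-\lambda_1\beta(\|\cdot-u'\|))$. The vector $h=y-\mathcal P_{\mathbb C_{u'}}(y)$ lies in the closure of $\mathbb K_{u'}$. Otherwise $0.9h/\|h\|$ would be the only maximizer of $h^\top(\cdot)$ on $\mathbb C_{u'}$, so $y$ would be a positive multiple of $h$, a contradiction. Thus $h\notin\mathbb K_u$, and
$$h^\top\bar y\le0.9\|h\|\le h^\top\mathcal P_{\mathbb C_{u'}}(y)\le h^\top y.$$
So $\psi_{u'}$ contributes a nonnegative amount. If $\|y-u'\|\le2a$, then $d\in[0.06,0.14]$, and (10) dominates the $\beta$-term for small $\lambda_1$. Elsewhere that term vanishes. This proves the claim.

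Finally, consider $-\lambda_2I_j$. It vanishes locally if $y_{j+1}$ is open. If $y_{j+1}$ is unsettled, it contributes at least $-C\lambda_2$, which the contribution of that block absorbs for small $\lambda_2$. If $y_{j+1}$ is closed, it locally equals $-\lambda_2\Phi(\|y_j-u_{sj}\|)$. By (9), its contribution is then nonnegative, and at least $c$ if $j$ is counted by $n_2$. ∎

Say that $x$ *reads* the word $s$ if, for each $\ell\le|s|$, we have $W_\ell\le\sigma^2$ and, relative to $s_1\cdots s_{\ell-1}$, the blocks $y_{\ell,j}$ are closed for $j<s_\ell$ and open for $j\ge s_\ell$. The next lemma shows that the projection follows the counter.

**Lemma 5.** If $x$ reads $s$, then $g_s(\bar x)=0$.

*Proof:* We use induction on the length. Suppose that $x$ reads $sk$, that $|s|=\ell-1$, and that $g_s(\bar x)=0$. Put $g=g_{sk}(\bar x)$ and write $w_\ell=(y,z)$.

Write $\Theta_s(z')=\Theta_s(0)+\sum_jz'_j\Xi_j$. Then $\|\Xi_j\|^2\le3M^2$, and
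$$(w_\ell-\Theta_s(0))^\top\Xi_j=\xi_j-M\xi_{j-1}+z_j,\tag{11}$$
where $\xi_j=(u_{sj}-y_j)^\top u_{sj}$ and $\xi_0=0$.

Since $W_\ell\le\sigma^2$, we have $\|y_j\|\le1+2\sigma$ and $|z_j|\le2\sigma$. Using $2\xi_j=\|y_j-u_{sj}\|^2+1-\|y_j\|^2$ for the open blocks, we obtain
$$|\xi_j|\le3\sigma\ \ (j<k),\qquad\gamma\le\xi_j\le3\ \ (j\ge k).\tag{12}$$
These bounds remain true if each $\xi_j$ is perturbed by at most $2\sigma$.

By (12), the quantity (11) is at least $\gamma-(3M+2)\sigma$ for $j=k$, and at most $(3M+5)\sigma$ for $j\ne k$. Therefore, for $j\neq k$,
$$(w_\ell-\Theta_s(\sigma_1e_k))^\top(\Xi_j-\Xi_k)\le-\gamma/2+6\sigma_1M^2\le-\gamma/4.$$
By (K1), $\bar w_\ell-\Theta_s(\sigma_1e_k)=\sum_{j\ne k}\bar z_{\ell,j}(\Xi_j-\Xi_k)$, and the coefficients sum to $\sigma_1g$. Hence
$$\|w_\ell-\bar w_\ell\|^2\ge\|w_\ell-\Theta_s(\sigma_1e_k)\|^2+\sigma_1\gamma g/2.$$

Replace $\bar x$ by the point given by (K2), and measure distances in the variable $x^\ell$. The later levels move by at most $2\Lambda\sqrt\lambda\,g$ in total. By (4), they remain within $\sigma+4\sqrt\lambda\le1$ of those of $x$. Their squared distance thus grows by at most $4\Lambda\sqrt\lambda\,g=4\sqrt{c_*}\,g$. For small $c_*$ and $g>0$, the new point would be closer to $x$ than $\bar x$ is. So $g=0$. ∎

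Let $s$ be the longest word that $x$ reads. Say that $x$ *waits at* $s$ if either $|s|=m$, or level $|s|+1$ has no unsettled block relative to $s$ and its block $B$ is closed.

**Lemma 6.** The quantity $\Gamma=\partial G+W$ is nonnegative. If $x$ does not wait at $s$, then $\Gamma\ge c\,\theta^{2|s|}$.

*Proof:* Let $\ell=|s|+1$. Near $x$,
$$G=\sum_{i<\ell}\theta^{2(i-1)}V_{s_1\cdots s_{i-1}}(y_i)+\theta^{2|s|}G_s(x^\ell).$$
By Lemma 5 and (K1), Lemma 4 applies on every level $i\le\min\{\ell,m\}$. This settles the case $|s|=m$. Otherwise it gives $\Gamma\ge\theta^{2|s|}(\partial G_s+W_\ell)$.

If $x$ waits at $s$, then all $\pi_k(y_\ell)$ with $k\in[B]$ vanish near $x$. So $\partial G_s=\partial V_s\ge0$.

In general, at most one $k$ contributes to (5). Only unsettled blocks contribute to $\partial\pi_k$, so $|\partial\pi_k|\le Cn_1$. By (4) and (6),
$$\theta^2|G_{sk}\,\partial\pi_k|\le C\lambda n_1,$$
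$$\theta^2|\partial G_{sk}|\le C\theta^2\sqrt B\big(\sqrt{W_{\ell+1}}+4\sqrt B\big)\le\tfrac12W_\ell+C\lambda.$$
Consequently,
$$\partial G_s+W_\ell\ge c(n_1+n_2)+\tfrac12W_\ell-C\lambda(1+n_1).$$
Suppose that $n_1=n_2=0$ and $W_\ell\le\sigma^2$. Then level $\ell$ consists of closed blocks followed by open blocks. By maximality of $s$, all of them are closed, so $x$ waits at $s$. In every other case, the right-hand side is at least $c$ when $c_*$ is small. ∎

**Lemma 7.** The functions $f_{\rm A}$ and $f_{\rm B}$ are $P$-smooth. The optimal set of $f$ is $K$, and $f$ satisfies the RSI with
$$\nu\ge\min\{\theta^{2m},\,1/(J\Lambda^2)\}/P.$$

*Proof:* Each party's share of $\theta^{2|s|}A_sV_s$ is $P$-smooth, because it involves only levels $1,\dots,|s|+1$ and the prefactor compensates for their scaling. At most $m$ of these terms are active at any point. The gates are $P\theta^{-2m}$-smooth and have disjoint supports. Smoothness now follows from Lemma 2, (E1), and (8).

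By Lemma 2, $\partial W\ge2W$, so
$$\partial f\ge W+\Gamma-\eta\,\partial H+\tau\,\partial E.$$
Also $|\partial H|\le CmB$, since only blocks of norm at most five contribute to it. There are three cases.

*Case 1: $x$ does not wait at $s$.* Then $\Gamma\ge c\theta^{2|s|}$, and $\eta|\partial H|\le\Gamma/4$. If $y_{1,B}$ is open, then $\partial E=0$. If it is closed, then $\tau\partial E\ge-W/2$ by (E2). If it is unsettled, then $s=\emptyset$, so $\Gamma\ge c$ and $\tau|\partial E|\le\Gamma/4$ by (E1). Thus $\partial f\ge W/2+c\eta$.

*Case 2: $x$ waits at $s\ne\emptyset$.* Near $x$, we have $E=0$ and $\Pi_s=1$. The blocks whose strings are used by $H_s$ are closed, so they spell the strings of their keys. Hence $H=\Phi(\|y-u_s\|)$ locally, where $y$ is the block of $s$. This block is open and has norm at most two. Lemma 5, (K1), and (9) give $-\partial H\ge c$. Thus $\partial f\ge W+c\eta$.

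*Case 3: $x$ waits at $\emptyset$.* Near $x$, we have $H=0$ and $E=E_*$. By (E2), $\partial f\ge\|r\|^2/(JP\Lambda^2)$.

By (4), $\|r\|^2\le2W+32B$. So $\partial f\ge\nu\|r\|^2$ in all three cases.

On $K$, each block of level 1 equals $\varrho_ju_j$. It lies in $\mathbb C_{u_j}$ and within $\sigma/4$ of $u_j$. Hence $G=V_\emptyset$ and $H=0$ nearby, and every term of (8) has zero gradient. So $f$ is constant on $K$. Integrating $\partial f\ge\nu\|r\|^2$ from $\bar x$ to $x$ shows that $X^*=K$. ∎

### E. Reduction from the Two-Party Problem

Give $f_{\rm A}$ and $f_{\rm B}$ to two agents at distance $D$, and give the zero function to all others. Divide the variable by $2\sqrt B$. By (4), Assumption 1 then holds, and the condition number is unchanged.

**Lemma 8.** Let $N=(100Tnb)^5$. No $(R,b)$-protocol with $R\le DT/8$ has accuracy $1/10$ on all instances built from regular lists.

*Proof:* Suppose that one does. By averaging, we can fix its randomness so that the output $\hat x$ of Alice's agent is accurate with probability at least $0.6$ over the lists.

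The messages sent by one of the two agents in round $k$ depend on those sent by the other only up to round $k-D$. The remaining agents have no private input, so both parties can simulate them. Hence the parties can simulate each group of $D$ rounds with one message each, of at most $n^2b$ bits.

Alice finally sends, for each $j\in[B]$, the last label of the string whose codeword is nearest to $\hat y_{1,j}$. Altogether there are $R'=2\lceil R/D\rceil+1\le T/2-1$ messages, each of at most $n^2b+\lceil3B\log_2N\rceil$ bits.

In the original scale, accuracy means $d_K(\hat x)\le\sqrt B/5$. Then fewer than $B/2$ blocks of level 1 are farther than $0.31$ from their keys. Distinct codewords are at least $\sqrt{3/2}$ apart. So Alice names the correct label of some one-letter word $j>B/2$. The number of this word is $jT/B>T/2\ge R'+1$.

By Lemma 1, this has probability at most $B/N^3$ plus the bound (3) for the simulated protocol. With the chosen $N$, the total is below $0.1$, a contradiction. ∎

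### F. Proof of Theorem 1

Let $K$ be the set of $x\in Q$ such that
$$\|y_{\ell,j}-\varrho_j(z_\ell)u_{sj}\|_\infty\le20\,g_s(x)/\sqrt q\tag{13}$$
for all $\ell\in[m]$, $s\in[B]^{\ell-1}$, and $j\in[B]$.

On $Q$, (13) holds automatically when $g_s\ge1/4$. By (7), at most one word of each length has a smaller gap; call it *active*. Choosing the $z_\ell$ in their simplices and setting $y_{\ell,j}=\varrho_j(z_\ell)u_{sj}$ for the active words shows that $K$ is a nonempty polytope. Property (K1) is immediate.

To verify (K2), let $g=g_{sk}(x')>0$ and replace level $\ell$ by $\Theta_s(\sigma_1e_k)$. If a word $s'$ is now active for a later level $i$, then $s'$ starts with $sk$, and its gap has decreased from $g'+g$ to some $g'$. Multiply each deviation $y_{i,j}-\varrho_j(z_i)u_{s'j}$ by $g'/(g'+g)$. This restores (13), stays in $Q$, and moves each block by at most $20g$. Hence (K2) holds with $\Lambda=20$.

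**The final term.** Let $\mathcal D$ consist of the $4Tq$ tuples $\alpha=(sj,i,o,\pm)$, where $sj$ is a word of length $\ell\ge1$, $i\in[q]$, and $o\in\{-1,1\}$. With $\iota=\sigma_1/(100mq)$, define
$$h_\alpha=\pm\big(y_{\ell,j,i}-\varrho_j(z_\ell)\,o/\sqrt q\big)-20g_s/\sqrt q,$$
$$\zeta_\ell=\chi\Big(\iota^{-2}\sum_{k\le\ell}d_{Q_0}(w_k)^2\Big),\qquad\phi_\alpha=\theta^{2(\ell-1)}\zeta_\ell\,(h_\alpha)_+^2.$$
These functions do not depend on the lists. Let $\varsigma_\alpha=1$ if $o$ is the sign of the $i$-th entry of $u_{sj}$, and $\varsigma_\alpha=0$ otherwise. Then (13) says that $h_\alpha\le0$ whenever $\varsigma_\alpha=1$.

On the support of $\pi_*(y_1)$, consider the last label of the string spelled by $y_{1,B}$. Let $\mu'$ be the mask of the first row of list $T-1$ with this head. Let $\mu''$ be the mask of the row of list $T$ with this tail. A missing mask is taken to be zero. Set
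$$E=\pi_*(y_1)\sum_\alpha\mu'_\alpha\phi_\alpha-\pi_*(y_1)\sum_\alpha\mu''_\alpha\phi_\alpha.$$
If $y_{1,B}$ is closed, then $\mu'-\mu''=\varsigma$. So $E_*=\sum_\alpha\varsigma_\alpha\phi_\alpha$.

**Property (E1).** On the support of $\zeta_\ell$, the inequality $h_\alpha\ge0$ forces $g_s\le3/20$. There, distinct words of length $\ell-1$ have $g_s+g_{s'}\ge1-2m\iota/\sigma_1>0.9$. Hence each point lies in the supports of at most $4p$ of the functions $\phi_\alpha$.

Each $\phi_\alpha$ involves only levels $1,\dots,\ell$, which are bounded on its support. Its prefactor compensates for their scaling. Thus $\phi_\alpha$ is $P$-smooth, and $|\phi_\alpha|,\|\nabla\phi_\alpha\|,|\partial\phi_\alpha|\le P$. Since mask entries are below $J$, (E1) follows.

**Property (E2).** Clearly $\nabla E_*=0$ on $K$. Note also that
$$\zeta_\ell(x)<1\quad\Longrightarrow\quad\theta^{2(\ell-1)}\le6W/\iota^2\le PW.\tag{14}$$
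If $\varsigma_\alpha=1$, then $\partial h_\alpha=h_\alpha(x)-h_\alpha(\bar x)\ge h_\alpha(x)$. Bounding the term containing $\partial\zeta_\ell$ by (14) gives $\partial\phi_\alpha\ge2\phi_\alpha-PW$. Summing over the at most $4p$ contributing indices yields
$$\partial E_*\ge2E_*-PW.\tag{15}$$

Let $\tilde x=\mathcal P_Q(x)$. For the active words of $\tilde x$, move each $y$-coordinate toward its target in (13) until the constraint holds. This leaves all gaps unchanged and produces a point of $K$. Therefore
$$\|r\|\le\sqrt W+\sqrt p\,\max_{\alpha:\,\varsigma_\alpha=1}\theta^{\ell-1}h_\alpha(\tilde x)_+,$$
where $\ell$ is the level of $\alpha$.

Each term of the maximum is at most $\sqrt{\phi_\alpha(x)}+P\sqrt W$. If $\zeta_\ell(x)=1$, this holds because $\theta^{\ell-1}h_\alpha$ is $P$-Lipschitz. Otherwise it follows from $h_\alpha(\tilde x)\le3$ and (14). So $\|r\|^2\le P(W+E_*)$. Together with (15), this proves (E2).

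**Choice of parameters.** Here $\lambda$ is an absolute constant, and $J=400Tq\le P\theta^{-2m}$. By Lemma 7, the instances have condition number at most $P(B/\lambda)^m$.

Choose $B$, depending only on $\delta$, such that $\ln B\ge(1-\delta/4)\ln(B/\lambda)$. Let $m$ be the largest integer with $(B/\lambda)^m\le\kappa^{1-\delta/4}$. Then
$$T\ge B^m\ge\kappa^{1-\delta/2}/B,\qquad p=O(mB^2\ln N)=O_\delta(\ln^2\kappa).$$
For large $\kappa$, we have $P\le\kappa^{\delta/4}$ and $T/8\ge\kappa^{1-\delta}$. After multiplication by a constant, the instances satisfy Assumptions 1–3 with the given $L$ and $\nu$. Lemma 8 now gives the bound on $R$.

For larger dimensions, add the squared norm of the extra coordinates to $f_{\rm A}$. Finally, a two-party protocol with $k$ bits in total can be run as a $(k,1)$-protocol. This gives the bound on bits. ∎

### G. Proof of Theorem 2

Take $B=2$. Append to each level two further blocks $\check y_{\ell,j}\in\mathbb R^q$, restricted in $Q_0$ to the same box as $y_{\ell,j}$. The functions $G$ and $H$ do not depend on them, and (4) remains valid.

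Let $\mathcal D$ be the set of pairs of a nonempty word and an index in $[q]$. Let $\varsigma_s=\sqrt q\,u_s$ and $\varkappa=\sigma/J$. For masks $\mu'$ and $\mu''$, define nonempty polytopes $K'(\mu')$ and $K''(\mu'')$ inside $Q$ by the respective constraints
$$\|\check y_{\ell,j}-\varrho_j(z_\ell)\varkappa\mu'_{sj}/\sqrt q\|_\infty\le20g_s/\sqrt q,$$
$$\|\check y_{\ell,j}-\varkappa y_{\ell,j}-\varrho_j(z_\ell)\varkappa\mu''_{sj}/\sqrt q\|_\infty\le20g_s/\sqrt q,$$
for all $\ell\in[m]$, $s\in[B]^{\ell-1}$, and $j\in[B]$. As before, only active words impose a restriction on $Q$. Let $K'=K'(\mu)$, $K''=K''(\mu-\varsigma)$, and $K=K'\cap K''$.

Put $\check u_s=\varkappa\mu_s/\sqrt q$, so that $\|\check u_s\|\le\sigma$. In terms of the deviations $\Delta=y_{\ell,j}-\varrho_ju_{sj}$ and $\check\Delta=\check y_{\ell,j}-\varrho_j\check u_{sj}$, the constraints of $K$ read
$$\|\check\Delta\|_\infty\le20g_s/\sqrt q,\qquad\|\check\Delta-\varkappa\Delta\|_\infty\le20g_s/\sqrt q.\tag{16}$$
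Thus (K1) holds once the blocks $\varrho_j\check u_{sj}$ are appended to $\Theta_s$. Shrinking both deviations as in Appendix F gives (K2) with $\Lambda=60/\varkappa$.

In Lemma 5, the new blocks add $(\check u_{sj}-\check y_j)^\top\check u_{sj}$ to $\xi_j$. This has absolute value at most $2\sigma$, so (12) still holds. The bound $\|\Xi_j\|^2\le3M^2$ also holds. The rest of Appendix D is unchanged.

With $\mu'$ and $\mu''$ read from the lists as in Appendix F, set
$$E=\pi_*(y_1)\Big(1-e^{-d_{K'(\mu')}^2}\Big)+\pi_*(y_1)\Big(1-e^{-d_{K''(\mu'')}^2}\Big).$$
Property (E1) holds because $\|r\|$ exceeds either distance by at most the diameter of $Q$.

For (E2), note that $\nabla E_*=0$ on $K$. Write $d'=d_{K'}(x)$ and $d''=d_{K''}(x)$. By Lemma 2,
$$\partial E_*\ge2d'^2e^{-d'^2}+2d''^2e^{-d''^2}.$$
After multiplication by $\theta^{\ell-1}$, the constraints (16) are $P$-Lipschitz in $x$. So $\mathcal P_{K'}(x)$ violates these rescaled constraints by at most $P(d'+d'')$. Moving the $y$-coordinates toward $\Delta=0$ preserves membership in $K'$ and removes each violation at rate $\varkappa$. Hence $\|r\|\le P\Lambda(d'+d'')$.

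If $W\le1$, then $d',d''\le7$, and (E2) follows. If $W>1$, it follows from $\|r\|^2\le66W$.

Next we check Assumption 4. Near $K$, each party's share of $U_j$ on level 1 is $\frac12(\psi_{u_j}-\lambda_1\beta(\|\cdot-u_j\|))$, whose gradient vanishes on $K$. The same holds for its shares of $I_j$, $W$, $H$, and $E$. So $\nabla f_{\rm A}=\nabla f_{\rm B}=0$ on $K$.

Finally, $\Lambda\le C2^mq$. By Lemma 7, the logarithm of the condition number is $O(m^2+m\ln p)$. Take $m=\lfloor c\sqrt{\ln\kappa}\rfloor$ with $c$ small. Then $p=O_\delta(\ln^{3/2}\kappa)$, and the condition number is at most $\kappa$ for large $\kappa$. Lemma 8 gives $R>DT/8\ge D2^{m-3}$. Larger dimensions are handled as in Appendix F. ∎

### H. Proofs of Theorems 3 and 4

Let $\rho=(\varepsilon/(20\kappa))^2$ and $d=d_{X^*}$. Suppose that all agents know a point $x$ with $d(x)\le2/\rho$. Each rounds the entries of $\nabla f_i(x)$ to multiples of $\nu\rho/(n\sqrt p)$. They add the resulting integers along a shortest-path tree and broadcast the sum. Since $\|\nabla f(x)\|\le2L/\rho$, the additions can be done modulo an integer with $O(\ln(np\kappa/\varepsilon))$ bits. In $2D$ rounds, all agents thus obtain the same vector $\tilde g$ with $\|\tilde g-\nabla f(x)\|\le\nu\rho$.

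**Proof of Theorem 3.** Let $\Psi=d^2+2(f-\min f)/L$, so that $d^2\le\Psi\le2d^2$. For $x^+=x-\nabla f(x)/L$, smoothness and (1) give
$$f(x^+)\le f(x)-\frac{\|\nabla f(x)\|^2}{2L},\qquad d(x^+)^2\le\Big(1-\frac2\kappa\Big)d(x)^2+\frac{\|\nabla f(x)\|^2}{L^2}.$$
Hence $\Psi(x^+)\le(1-1/\kappa)\Psi(x)$.

The function $\Psi$ is 4-smooth, so $\sqrt\Psi$ is $\sqrt2$-Lipschitz by Lemma 2. The iterates $x_{k+1}=x_k-\tilde g/L$, started from zero, therefore satisfy
$$d(x_k)\le\sqrt2\,e^{-k/(2\kappa)}+2\sqrt2\,\rho.$$
This is at most $\varepsilon$ once $k\ge2\kappa\ln(3/\varepsilon)$. ∎

**Proof of Theorem 4.** In part 1, let $X_0=\{\mathcal P_{X^*}(0)\}$ and consider all singletons in the unit ball. In part 2, let $X_0=X^*$ and consider all affine sets that meet the unit ball.

The projections onto these sets are affine maps with $O(p)$ and $O(p^2)$ bounded parameters, respectively. So there is a fixed finite subfamily $\mathcal N$ that always contains a set $X_1$ with $\|\mathcal P_{X_1}(x)-\mathcal P_{X_0}(x)\|\le\rho$ for all $\|x\|\le1/\rho$. Its size satisfies $\ln|\mathcal N|=O(p\ln(1/\rho))$ in part 1 and $\ln|\mathcal N|=O(p^2\ln(1/\rho))$ in part 2.

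For $X\in\mathcal N$, let $v_X(x)=x-\mathcal P_X(x)+\rho^2x$. Since $X$ meets the unit ball, Lemma 2 gives
$$v_X(x)^\top x\ge d_X(x)^2-d_X(x)+\rho^2\|x\|^2\ge\rho^2\|x\|^2-\tfrac14.\tag{17}$$
Let $Z(x)$ be the intersection of the sets $\mathrm{conv}\{v_X(x):X\in\mathcal I\}$ over all $\mathcal I\subseteq\mathcal N$ with $|\mathcal I|>\frac p{p+1}|\mathcal N|$. Any $p+1$ such subfamilies have a common member, so $Z(x)\ne\emptyset$ by Helly's theorem. The map $Z$ has compact convex values and a closed graph.

By (17), for small $t>0$ the map $x\mapsto x-tZ(x)$ sends the ball of radius $1/\rho$ into itself. Kakutani's theorem gives a point $x$ in this ball with $0\in Z(x)$. In part 1, this point has $\|x\|\le1$.

The agents select such a point by a common rule and compute $\tilde g$ there. If $\|\tilde g\|\le\nu\varepsilon/2$, they output $x$, and (1) gives $d(x)\le\varepsilon$. Otherwise they delete from $\mathcal N$ every $X$ with $\tilde g^\top v_X(x)\le0$, and repeat. Since $0\in Z(x)$, at least a fraction $1/(p+1)$ of the current family is deleted.

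At a deletion step, $d=d(x)\ge\varepsilon/(4\kappa)$. Moreover, $\nabla f(x)^\top(x-\mathcal P_{X_0}(x))\ge\nu d^2/2$, either by (1) or by convexity and (2). The vector $v_{X_1}(x)$ is within $2\rho$ of $x-\mathcal P_{X_0}(x)$. Hence
$$\tilde g^\top v_{X_1}(x)\ge\nu\big(d^2/2-3\kappa\rho d-3\rho\big)>0.$$
So $X_1$ is never deleted, and the protocol stops within $(p+1)\ln|\mathcal N|+1$ steps.

It remains to show that $X^*$ is affine when $f$ is twice continuously differentiable. Otherwise, choose $x\notin X^*$ in its affine hull, and let $h=x-\mathcal P_{X^*}(x)$. Applying (2) along the segment from $\mathcal P_{X^*}(x)$ to $x$ gives $h^\top\nabla^2f(\mathcal P_{X^*}(x))h\ge\nu\|h\|^2>0$. However, $h^\top\nabla^2f\,h$ vanishes on the relative interior of $X^*$, and hence on all of $X^*$ by continuity. This is a contradiction. ∎
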